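# A Simple Proof of the Generalization Bounds for Out-of-distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Gong & Liu (2026) prove a minimax lower bound for out-of-distribution (OOD) generalization from $K$ source domains. They also show that empirical risk minimization (ERM) attains this rate up to logarithms when the domains share population and empirical minimizers. We give short proofs of both results. The lower bound follows from one application of the Cauchy–Schwarz inequality, which compares the training labels with fair coin flips. It needs no packing, information divergence or testing lemma. The same argument extends the theorem from VC dimension $d\ge9$ to $d\ge2$ and raises the probability of a large error from $(3-2\sqrt2)/8$ to $1-e^{-(d-1)/32}$. The upper bound reduces in a few lines to the single-domain rate, which we derive from Sauer's lemma.

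## 1. Introduction

### 1.1. Background

In **out-of-distribution (OOD)** generalization, a learner receives samples from sources $P_1,\dots,P_K$ and is tested on a target $Q$ that it has never observed. Zou, Gong & Liu (2026), henceforth ZGL, describe the best possible target excess risk through three parameters of each source: a noise exponent $\beta_j$, a transfer exponent $\rho_j$ and a bias $\alpha_j$. Their lower bound combines a Fano-type theorem, the Varshamov–Gilbert bound and Kullback–Leibler estimates. Their analysis of ERM passes through an auxiliary constrained algorithm. This raises two questions.

> **Questions**
> 1. Can the lower bound be obtained by a direct computation?
> 2. Can ERM be analyzed without an auxiliary algorithm?

We answer both affirmatively.

### 1.2. Overview of the Main Results

Let $d$ be the VC dimension of the hypothesis class and $n_j$ the number of examples from $P_j$. Write

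$$\varepsilon_j=\Big(\frac d{n_j}\Big)^{\frac1{(2-\beta_j)\rho_j}},\qquad s_K=\min_{1\le j\le K}(\varepsilon_j+\alpha_j).$$

**Theorem 1.1** (Lower Bound, Informal Version of Theorem 4.2). *Every learner, on some problem with the given parameters, has target excess risk above $s_K/(132K)$ with probability at least $1-e^{-(d-1)/32}$.*

**Theorem 1.2** (Upper Bound, Informal Version of Theorem 5.3). *With high probability, if the source samples have a common empirical minimizer, then ERM has target excess risk $\tilde O(s_K)$.*

We make three **contributions**.

- We prove the main lower bound of ZGL (their Theorem 4.2) from first principles, with weaker hypotheses and a stronger conclusion.
- We show that the factor $1/K$, which their proof also incurs, is unavoidable.
- We prove their ERM theorem (their Theorem 5.12) directly and extend its upper bound to biased sources. Remark 5.6 records two necessary corrections to its printed statement.

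§2 credits earlier work and §3 fixes the setting. §4 contains the entire proof of the lower bound, and §5 treats ERM. The remaining proofs and a comparison of techniques are in the appendices.

## 2. Related Works

### 2.1. OOD Generalization and the Transfer Exponent

Hanneke & Kpotufe (2019) introduce the transfer exponent and prove minimax bounds for one source. Hanneke & Kpotufe (2022) treat many sources with a common minimizer and a common noise exponent. Hanneke et al. (2023) allow one biased source, by holding its minimizer fixed while the target minimizer varies. ZGL allow all parameters to differ across sources, and theirs is the only proof of that theorem known to us.

Our hard distributions are, up to the choice of parameters, those of ZGL. In particular, we take from them the fair label on the extra point and the separate choice of construction for each source. The underlying family goes back to Ehrenfeucht et al. (1989) and Massart & Nédélec (2006). What we replace is the analysis.

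### 2.2. Proof Techniques

Bounding a success probability by the second moment of a likelihood ratio is a known principle. It appears as the chi-squared method in Guntuboyina (2011) and Chen et al. (2016), and Venkataramanan & Johnson (2018) use a related change of measure to obtain probabilities tending to one. Duchi & Wainwright (2013) avoid packings by using small-ball probabilities. We borrow these ideas but invoke none of these theorems.

The single-domain ERM rate is classical (Massart & Nédélec, 2006), and Bousquet & Zhivotovskiy (2021) derive it briefly from the Vapnik–Chervonenkis ratio inequalities. Our proof combines two known devices. One is a long ghost sample (Devroye, 1982), arranged in rows as in Catoni (2007). The other is the passage from a Bernstein condition to an exponential moment (van Erven et al., 2015).

## 3. Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$. By convention, $1/\infty=0$, $\infty/\infty=1$ and $0^0=1$.

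**Setups.** Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$. Its VC dimension $d$, with $1\le d<\infty$, is the largest size of a set on which $\mathcal H$ realizes every labeling. Such a set is called shattered. For a distribution $D$ of $(X,Y)$ and any classifier $h$, put

$$R_D(h)=D(h(X)\ne Y),\qquad \mathcal E_D(h)=R_D(h)-\min_{h'\in\mathcal H}R_D(h').$$

As in ZGL, the set $\mathcal H_D$ of minimizers is assumed nonempty, and $h_D^*\in\mathcal H_D$ denotes a reference minimizer. Our lower bound holds for every choice of reference minimizers.

The training set $S$ consists of independent samples from $P_1^{n_1},\dots,P_K^{n_K}$, with empirical distributions $\hat P_1,\dots,\hat P_K$. A learner maps $S$ to a classifier, which need not lie in $\mathcal H$. For the upper bounds we make the usual measurability assumptions on suprema over $\mathcal H$.

**Definition 3.1** (Relaxed Bernstein Class Condition). $D$ satisfies the *RBCC* with parameters $(b,C)$ if, for all $h\in\mathcal H$,

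$$\inf_{h^*\in\mathcal H_D}D_X(h\ne h^*)\le C\,\mathcal E_D(h)^b .$$

**Definition 3.2** (Transfer Exponent). $\rho\in(0,\infty]$ is a *transfer exponent* from $P$ to $Q$ with constant $C$ if, for all $h\in\mathcal H$,

$$R_Q(h)-R_Q(h_P^*)\le C\,\mathcal E_P(h)^{1/\rho}.$$

## 4. Lower Bounds

**Definition 4.1** ($\mathcal P$ Class). Fix $\rho_j\in(0,\infty]$ and $\beta_j,\alpha_j,\beta\in[0,1]$. The class $\mathcal P(C)$ consists of the tuples $(P_1,\dots,P_K,Q)$ such that, for each $j\in[K]$:

- $P_j$ and $Q$ satisfy the RBCC with parameters $(\beta_j,C)$ and $(\beta,C)$, respectively;
- $\rho_j$ is a transfer exponent from $P_j$ to $Q$ with constant $C$;
- $\mathcal E_Q(h_{P_j}^*)\le\alpha_j$.

**Theorem 4.2** (Lower Bound). *Suppose that $d\ge2$, that every $\rho_j\in[1,\infty]$, and that $s_K\le2$. For every learner $\hat h$ there is a tuple in $\mathcal P(1)$ such that*

$$\mathbb P\Big(\mathcal E_Q(\hat h)>\frac{s_K}{132K}\Big)\ \ge\ 1-e^{-(d-1)/32}.$$

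*Remark* 4.3 (Comparison with the Original Statement). ZGL assume $d\ge9$ and $\min_j\varepsilon_j\le1$, and the latter implies $s_K\le2$. Moreover, $1-e^{-1/32}\ge1/33>(3-2\sqrt2)/8$. Their statement calls the constant in front of $s_K$ universal, but their proof makes it of order $1/K$ and notes its dependence on $K$. The next result, proved in Section A, shows that no proof can improve this order.

**Proposition 4.4** (Dependence on $K$). *Let $\mathcal H$ consist of all classifiers on a $d$-point space. Let $\rho_j=\beta_j=1$, $\alpha_j=0$ and $n_j=n\ge d$ for all $j$. There is a learner such that $\mathbb P(\mathcal E_Q(\hat h)>c\,s_K)\le1/(ecK)$ for all $c>0$ and all tuples in $\mathcal P(1)$.*

*Proof of Theorem 4.2.* We hide a random sign vector in the labels. If the labels carried no signal, guessing three quarters of the signs would be exponentially unlikely. We show that the signal is too weak to change this.

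**One family of distributions.** Let $m=d-1$ and let $\{x_0,\dots,x_m\}$ be shattered. Regard $\sigma\in\{-1,+1\}^m$ as a function with $\sigma(x_i)=\sigma_i$ and $\sigma(x_0)=0$. Let $\Delta(h,\sigma)$ be the fraction of $x_1,\dots,x_m$ on which $h$ and $\sigma$ differ. For $t\in(0,1]$ and $b\in[0,1]$, define $D=D(\sigma,t,b)$ by

$$D_X(x_0)=1-t^b,\qquad D_X(x_i)=t^b/m\quad(i\ge1),\qquad \mathbb E[Y\mid X]=t^{1-b}\sigma(X).$$

Every classifier has $R_D(h)=\frac12(1-\mathbb E[Yh(X)])=\frac{1-t}2+t\Delta(h,\sigma)$. By shattering,

$$\mathcal E_D(h)=t\,\Delta(h,\sigma).\tag{1}$$

Some minimizer agrees with $h$ at $x_0$, and it differs from $h$ on a set of mass $t^b\Delta(h,\sigma)\le(t\Delta(h,\sigma))^b$. Thus $D$ satisfies the RBCC with parameters $(b,1)$.

Now let $P=D(\tau,t,b)$ and $Q=D(\sigma,s,b')$, where $s\le t^{1/\rho}$ and $\rho\ge1$. Every minimizer $h_P^*$ equals $\tau$ on $x_1,\dots,x_m$, so the triangle inequality gives

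$$R_Q(h)-R_Q(h_P^*)=s\big(\Delta(h,\sigma)-\Delta(\tau,\sigma)\big)\le s\Delta(h,\tau)\le\mathcal E_P(h)^{1/\rho}.\tag{2}$$

**The tuples.** Put $s=s_K/(33K)<1$ and $I=\{j:\alpha_j<s\}$. Let $t_j=s^{\rho_j}$ if $\rho_j<\infty$, and $t_j=1/(32K\sum_i n_i)$ otherwise. With $\mathbf 1$ the all-ones vector, set

$$Q_\sigma=D(\sigma,s,\beta),\qquad P_{j,\sigma}=\begin{cases}D(\sigma,t_j,\beta_j),&j\in I,\\ D(\mathbf 1,1,\beta_j),&j\notin I.\end{cases}$$

These tuples lie in $\mathcal P(1)$. The RBCC was checked above, and (2) gives the transfer exponents. By (1), a minimizer for source $j$ has target excess risk $0$ if $j\in I$, and at most $s\le\alpha_j$ otherwise.

For $j\in I$ we also have

$$n_jt_j^{2-\beta_j}\le\frac d{32K}.\tag{3}$$

This is immediate if $\rho_j=\infty$. Otherwise the left side equals $d\,(s/\varepsilon_j)^{(2-\beta_j)\rho_j}$, where the exponent is at least $1$ and $\varepsilon_j\ge s_K-\alpha_j\ge32Ks$.

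**Comparison with fair coins.** Under $\mathbb P$, draw $\sigma$ uniformly and then draw $S$ from the sources $P_{j,\sigma}$. Let $\mathbb P_0$ be the same experiment with the labels from all sources $j\in I$ replaced by independent fair signs. Any internal randomness of the learner has the same law in both experiments. Let $G$ be the event $\{\Delta(\hat h,\sigma)\le1/4\}$.

Under $\mathbb P_0$, the output $\hat h$ is independent of $\sigma$, so $W=m\Delta(\hat h,\sigma)$ is Binomial$(m,1/2)$. Markov's inequality gives

$$\mathbb P_0(G)\le3^{m/4}\,\mathbb E_03^{-W}=(16/27)^{m/4}\le e^{-m/8}.$$

The density of $\mathbb P$ with respect to $\mathbb P_0$ is

$$L=\prod_{j\in I}\prod_{k=1}^{n_j}\Big(1+t_j^{1-\beta_j}\sigma(X_{jk})Y_{jk}\Big),$$

where $(X_{jk},Y_{jk})$ is the $k$-th example from source $j$. Under $\mathbb P_0$ and given $\sigma$, the factors are independent. Each has second moment $1+t_j^{\beta_j}t_j^{2-2\beta_j}$. By (3) and $d\le2m$,

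$$\mathbb E_0L^2=\prod_{j\in I}\big(1+t_j^{2-\beta_j}\big)^{n_j}\le e^{d/32}\le e^{m/16}.$$

The Cauchy–Schwarz inequality now yields

$$\mathbb P(G)=\mathbb E_0[L\,\mathbb 1_G]\le\sqrt{e^{m/16}\,e^{-m/8}}=e^{-m/32}.$$

Hence $\mathbb P(G\mid\sigma)\le e^{-m/32}$ for some $\sigma$. Outside $G$, (1) gives $\mathcal E_{Q_\sigma}(\hat h)>s/4=s_K/(132K)$. $\square$

## 5. Upper Bounds

Throughout this section $C\ge1$, which loses nothing because increasing $C$ enlarges the classes. For $\delta\in(0,1)$, put

$$A(n,\delta)=\frac dn\ln\frac{e\max\{n,d\}}d+\frac1n\ln\frac1\delta .$$

The following lemma is proved in Section B.

**Lemma 5.1** (Single-Domain ERM). *Let $P$ satisfy the RBCC with parameters $(b,C)$, where $b\in[0,1]$. With probability at least $1-\delta$ over a sample of size $n$, every empirical risk minimizer $h\in\mathcal H$ satisfies*

$$\mathcal E_P(h)\le\big(64C\,A(n,\delta)\big)^{\frac1{2-b}}.$$

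### 5.1. ERM on Several Domains

Let $\hat h_{\rm ERM}$ be any minimizer of $\frac1K\sum_jR_{\hat P_j}(h)$ over $\mathcal H$.

**Definition 5.2** (RCS Conditions). The *RCS condition* holds if one hypothesis minimizes all of $R_{P_1},\dots,R_{P_K},R_Q$. As in ZGL, it then serves as the reference minimizer of each. The *empirical RCS condition* holds if one hypothesis minimizes all of $R_{\hat P_1},\dots,R_{\hat P_K}$.

**Theorem 5.3** (Upper Bound). *Fix a tuple in $\mathcal P(C)$. With probability at least $1-\delta$, if the empirical RCS condition holds, then*

$$\mathcal E_Q(\hat h_{\rm ERM})\le\min_{j\in[K]}\Big\{\alpha_j+C\big(64C\,A(n_j,\delta/K)\big)^{\frac1{(2-\beta_j)\rho_j}}\Big\}.$$

*Proof.* With probability at least $1-\delta$, the conclusion of Lemma 5.1 at level $\delta/K$ holds for all sources. If the terms of a sum have a common minimizer, then every minimizer of the sum minimizes each term. So under empirical RCS, the lemma applies to $\hat h_{\rm ERM}$ on every source. Finally, $\mathcal E_Q(h)\le\alpha_j+C\,\mathcal E_{P_j}(h)^{1/\rho_j}$ for all $h\in\mathcal H$ and all $j$. $\square$

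### 5.2. Near Optimality

ZGL state their ERM theorem for the following class.

**Definition 5.4** ($\mathcal Q$ Class). Let all $\rho_j\ge1$, and let $i^*$ be an index minimizing $\rho_j$. A tuple belongs to $\mathcal Q(C)$ if it meets the RBCC requirements of Definition 4.1 and, with constant $C$:

- $\rho_{i^*}$ is a transfer exponent from $P_{i^*}$ to $Q$;
- $\rho_j/\rho_{i^*}$ is a transfer exponent from $P_j$ to $P_{i^*}$ for each $j\ne i^*$.

**Corollary 5.5** (Theorem 5.12 and Lemma B.4 of ZGL).

1. *Fix a tuple in $\mathcal Q(C)$ satisfying RCS. With probability at least $1-\delta$, if empirical RCS holds, then*
$$\mathcal E_Q(\hat h_{\rm ERM})\le64C^4\min_jA(n_j,\delta/K)^{\frac1{(2-\beta_j)\rho_j}}.$$
2. *Let $d\ge2$ and $\min_j\varepsilon_j\le1$. For every learner there is a tuple in $\mathcal Q(1)$ satisfying RCS on which $\mathcal E_Q(\hat h)>\min_j\varepsilon_j/(132K)$ with probability at least $1-e^{-(d-1)/32}$.*

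*Remark* 5.6 (Two Corrections to the Printed Statement). First, Theorem 5.12 of ZGL displays its lower bound as if it held for every tuple. This fails when the target labels are fair coins, since then $\mathcal E_Q\equiv0$. Their proof refers to the minimax statement in their Lemma B.4, which part 2 implies.

Second, they use $A_{n,K}=\frac dn\ln\frac{\max\{n,d\}}d+\frac1n\ln\frac K{3\delta}$ in place of $A(n,\delta/K)$. For $n\ge4d$, both $d$ and $\ln3$ are at most $\frac45d\ln\frac nd$. Hence $A(n,\delta/K)\le9A_{n,K}$, and part 1 gives their bound as printed. For smaller $n$ some adjustment is necessary. At $K=1$, $n=d$ and $\delta=1/3$, their expression vanishes and empirical RCS is automatic, so the printed bound contradicts part 2 when $d\ge20$ and $\rho_1<\infty$.

## 6. Discussion

**The source of the rate.** An example from source $j\in I$ multiplies $\mathbb E_0L^2$ by exactly $1+s^{(2-\beta_j)\rho_j}$ when $\rho_j$ is finite. The learner can succeed only when the product of these factors is exponential in $d$. This explains both the exponent in $\varepsilon_j$ and the dependence on $K$.

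**The role of the RCS conditions.** Empirical RCS makes a single hypothesis an ERM for all sources at once, so the best source never has to be identified. In Theorem 5.3, population RCS would serve only to remove the biases $\alpha_j$. As in Lemma B.4 of ZGL, the lower bound is not conditioned on empirical RCS.

## 7. Conclusion

The OOD lower bound of ZGL follows from a binomial tail estimate, a second moment and the Cauchy–Schwarz inequality. This proof also shows that the probability of a large error tends to one exponentially fast in the VC dimension. The ERM upper bound follows from the single-domain rate and a union bound.

## A. Remaining Proofs of the Lower Bounds

*Proof of Proposition 4.4.* Let $w(x)=Q_X(x)\,|\mathbb E_Q[Y\mid X=x]|$ be the target cost of a wrong label at $x$. Fix $x$ with $w(x)>0$ and a source $j$. Write $p=P_{j,X}(x)$ and $\gamma=|\mathbb E_{P_j}[Y\mid X=x]|$.

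Since $\alpha_j=0$, the hypothesis $h_{P_j}^*$ is optimal for $Q$. Let $h$ be obtained by flipping it at $x$. The transfer inequality for $h$ gives $w(x)\le p\gamma$. Thus $p\gamma>0$, so all $P_j$-minimizers agree at $x$, and the RBCC for $h$ gives $p\le p\gamma$. Therefore $p\ge w(x)$ and $\gamma=1$, which means that source $j$ always gives $x$ its $Q$-optimal label.

A learner that repeats the observed labels pays $w(x)$ only when $x$ is unseen. Hence

$$\mathbb E\,\mathcal E_Q(\hat h)\le\sum_xw(x)e^{-Knw(x)}\le\frac d{eKn}=\frac{s_K}{eK},$$

and Markov's inequality finishes the proof. $\square$

*Proof of Corollary 5.5, part 2.* Take all $\alpha_j=0$ in the proof of Theorem 4.2. Then $I=[K]$, so each tuple satisfies RCS by (1). Moreover, $t_{i^*}\le t_j^{\rho_{i^*}/\rho_j}$. Indeed, equality holds if both exponents are finite or both are infinite, and otherwise the right side is $1$. By (2), $\rho_j/\rho_{i^*}$ is a transfer exponent from $P_{j,\sigma}$ to $P_{i^*,\sigma}$ with constant $1$. So the tuples lie in $\mathcal Q(1)$. $\square$

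## B. Remaining Proofs of the Upper Bounds

We use Sauer's lemma (Sauer, 1972): on any $N\ge d$ points, $\mathcal H$ realizes at most $(eN/d)^d$ labelings. We write $Pf$ for the mean of $f$ under $P$.

*Proof of Lemma 5.1.* Let $A=A(n,\delta)$ and $t=(64CA)^{1/(2-b)}$. We may assume $t<1$. Then $t\ge t^{2-b}\ge64d/n$, and in particular $n>d$. Set

$$\lambda=\frac{t^{1-b}}{4C}\le\frac14,\qquad k=\Big\lceil\frac{10}t\Big\rceil\le\frac nd .$$

**One hypothesis.** For each $h\in\mathcal H$ with $\mathcal E_P(h)>t$, choose $h'\in\mathcal H_P$ with $P_X(h\ne h')\le2C\,\mathcal E_P(h)^b$. Put

$$f(x,y)=\mathbb 1[h(x)\ne y]-\mathbb 1[h'(x)\ne y],\qquad g=e^{-\lambda f}.$$

Then $Pf>t$ and $Pf^2\le2C(Pf)^b\le Pf/(2\lambda)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$g\le1+2\lambda,\qquad Pg\le1-\lambda t/2.\tag{4}$$

Let $\mathcal G$ be the set of these functions $g$, which we may assume nonempty. Write the sample as $Z_1,\dots,Z_n$. If $h$ is an empirical minimizer, then $\sum_if(Z_i)\le0$. It therefore suffices to bound the probability of the event $B$ that $\prod_ig(Z_i)\ge1$ for some $g\in\mathcal G$.

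**All hypotheses.** Extend the sample to an $n\times k$ array $(Z_{il})$ of independent draws from $P$, with $Z_{i1}=Z_i$. Define

$$\bar g_i=\frac1k\sum_{l=1}^kg(Z_{il}),\qquad T=\sup_{g\in\mathcal G}\prod_{i=1}^n\frac{g(Z_{i1})}{\bar g_i}.$$

By symmetry within rows, $\mathbb ET$ is unchanged if each numerator uses an independent, uniformly chosen entry of its row. Given the array, each such product has mean exactly $1$. Each $g$ is determined by two hypotheses, so $\mathcal G$ has at most $(ekn/d)^{2d}$ restrictions to the array. Bounding the supremum by the sum over these restrictions gives

$$\mathbb ET\le(ekn/d)^{2d}\le(en/d)^{4d}.$$

Conversely, condition on a sample in $B$ and fix a function $g$ witnessing $B$. By (4) and $k\ge10/t$, the conditional mean of each $\bar g_i$ is at most

$$\frac{1+2\lambda}k+\Big(1-\frac1k\Big)\Big(1-\frac{\lambda t}2\Big)\le1-\frac{\lambda t}2+\frac{5\lambda}{2k}\le e^{-\lambda t/4}.$$

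The rows are conditionally independent and $T\ge\prod_i1/\bar g_i$. By Jensen's inequality, the conditional mean of $T$ is at least $e^{n\lambda t/4}=e^{4nA}$. Consequently,

$$\mathbb P(B)\le(en/d)^{4d}e^{-4nA}=\delta^4\le\delta.\qquad\square$$

*Proof of Corollary 5.5, part 1.* Under RCS, every $h\in\mathcal H$ and $j\in[K]$ satisfy

$$\mathcal E_Q(h)\le C\,\mathcal E_{P_{i^*}}(h)^{1/\rho_{i^*}}\le C^2\,\mathcal E_{P_j}(h)^{1/\rho_j}.$$

So the tuple lies in $\mathcal P(C^2)$ with all $\alpha_j=0$. Apply Theorem 5.3 and use $(2-\beta_j)\rho_j\ge1$. $\square$

## C. Discussions about the Proof Techniques

### C.1. The Lower Bound

ZGL compare the hard distributions with one another. This requires a well-separated set of sign vectors, the tensorization and conditioning rules for the Kullback–Leibler divergence, a Bernoulli divergence estimate, and a Fano-type theorem. The other standard route, used for one domain by Massart & Nédélec (2006), is Assouad's lemma. It splits the loss into coordinates and bounds the error of a test between neighboring sign vectors. It yields a bound in expectation, which must then be converted into a probability.

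We compare every hard distribution with one experiment whose data do not depend on $\sigma$. In that experiment the learner's number of errors is exactly binomial, and the second moment of the likelihood ratio is an exact product. No reduction to testing is needed, and the probability bound appears directly. In addition, all the distributions are written as members of one family, so the noise and transfer conditions are each verified once.

### C.2. The Upper Bound

ZGL import a uniform Bernstein inequality, build empirical confidence sets for the sources, and analyze an algorithm that optimizes over their intersection using knowledge of $i^*$. They then identify ERM with an output of that algorithm. Theorem 5.3 needs neither the confidence sets nor the algorithm. A reader who accepts the classical single-domain rate needs only its four-sentence proof. Section B proves that rate as well, so Sauer's lemma is the only result from learning theory used in this paper.
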